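# Support Estimation with Repeats and Read Errors: Tight Rates, and When More Samples Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

Support estimation asks for the number of symbols of a distribution whose nonzero masses are at least $1/k$. Chien, Milenkovic and Nedich studied it when each of $n$ samples is repeated $\mathrm{Poisson}(\eta)$ times and only the histogram is kept. They modelled erroneous reads as deletions. We determine what is possible when such reads stay in the histogram, with $\eta$ known and each copy passing through a known channel.

Over channels with a right inverse of norm at most $\Gamma$, the worst-case sample size for root-mean-square error $\epsilon k$ is of order
$$\Big(1+\frac{\Gamma}{\eta}\Big)\frac{k\log^2(1/\epsilon)}{\log k}+\frac{(\Gamma^2-1)\,k}{\eta\,\epsilon\log^3(e\epsilon k)},$$
provided that $\min(\eta,\Gamma)\le3$ and $\epsilon$ lies between $1/k$ and a small constant.

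We then fix $\eta$ and a finite confusion matrix acting at every site of a genome, and divide all such matrices into three classes by their risk for $n\ge k$ and large $k$. If the rows are linearly dependent, no estimator is consistent once $n$ reaches the order of $k\log k$. For an explicit $3\times3$ matrix, the normalized error is of order $\min\{1,n/(k\log k)\}$ for all $n\ge2k\log\log k$. For this matrix, consistent estimation is impossible without repeats, becomes possible with them, and is lost again as the sample grows.

## 1 Introduction

Estimating the number of distinct types in a population is a basic task in ecology, linguistics and genomics. With clean samples its difficulty is well understood. If all nonzero probabilities are at least $1/k$, then order $k\log^2(1/\epsilon)/\log k$ samples are necessary and sufficient for error $\epsilon k$ [3]. High accuracy is therefore cheap.

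Motivated by counting the mutated sites of a virus, Chien, Milenkovic and Nedich [1] passed the samples through a Poisson repeat channel. Repetitions represent patients who are tested several times, and deletions represent erroneous tests. They constructed weighted Chebyshev estimators for this model, but gave no convergence rate or lower bound.

A sequencing error usually moves a count to another symbol instead of deleting it. We ask how well any estimator can do when this happens to the repeated copies, even if the error probabilities are known. The answer has two parts.

First, invertible errors can make accuracy expensive. We give an estimator for every channel with a bounded right inverse, with no restriction on the alphabet size or the pattern of confusions (Theorem 3.1). A worst-case lower bound matches it whenever the repeat rate or the norm of the inverse is at most $3$ (Theorem 3.2). The dependence on $1/\epsilon$ becomes nearly linear.

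Second, for singular channels the repeats and errors interact. Copies of one sample share a source, so the observed intensities are *integer* combinations of the rows of the channel. This arithmetic structure can reveal a support that the distribution of a single read does not determine. However, it becomes invisible at a site once that site has been sampled more than a constant times $\log k$ times. As a result, the minimax risk can increase with $n$ (Theorems 4.1 and 4.2).

**Prior work.** The order $k/\log k$ for clean samples is due to Valiant and Valiant [2], and the dependence on $\epsilon$ to Wu and Yang [3]. We use the lower bound and the moment-matching priors of [3]. Recent work on support size testing [4, 5] and unseen species [6] concerns correctly labelled samples. Distribution estimation under repeats is studied in [7], and the capacity of histograms read through a known kernel in [8]. We know of no published minimax rate for support estimation with both repeats and substitutions.

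The closest work technically is that of Carpentier, Delattre, Roquain and Verzelen [9] on one-sided Gaussian contamination. Composing a Chebyshev polynomial with an exponential is their idea, and our factor $\log^3$ is the counterpart of their rate $\log^{-3/2}$. Their coordinates are independent and share one noise level. Ours are dependent, and their noise levels are unequal and depend on the unknown distribution.

Generating functions and Laguerre polynomials are used for related problems by Polyanskiy and Wu [10]. It is classical that repeated observations can make a mixture identifiable [11]. There the observer knows which observations belong together, whereas a histogram discards this information.

Section 2 introduces the model and the building blocks of the estimator. Section 3 treats invertible channels, and Section 4 classifies site-wise errors. Proofs are in the Supplement.

## 2 Problem formulation and a class of exponential estimators

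For an integer $k\ge2$, let $D_k$ be the set of distributions $P=(p_i)$ whose nonzero masses are at least $1/k$. Let $S=S(P)$ be the support size. We draw a fixed number $n$ of independent samples from $P$, with unobserved histogram $N$, and write $\delta=n/k$. Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

**Repeats with read errors.** A channel is a row-stochastic matrix $W=(W_{iy})$ between countable alphabets. Each sample is copied an independent $\mathrm{Poisson}(\eta)$ number of times, and each copy of $i$ is independently read as $y$ with probability $W_{iy}$. We observe only the histogram $N'$ of the reads. Given $N$, its entries are independent and
$$N'_y\sim\mathrm{Poisson}\big(\eta(NW)_y\big).$$
The minimax error is
$$\mathcal E_W(n,k)=\inf_{\hat S}\sup_{P\in D_k}\bigg(\mathbb E\Big(\frac{\hat S(N')-S}{k}\Big)^2\bigg)^{1/2}\le\frac12 .$$
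Estimators may depend on $n,k,\eta,W$. They may also be randomized, which by Jensen's inequality does not change $\mathcal E_W$. For $W=I$, the square of $\mathcal E_W$ is the risk of [1].

Call $W$ **$\Gamma$-invertible** if there is a real matrix $U$ with
$$WU=I,\qquad \sup_y\sum_i|U_{yi}|\le\Gamma .$$
Necessarily $\Gamma\ge1$. If every symbol is misread with probability at most $\rho<1/2$, the Neumann series shows that one may take $\Gamma=1/(1-2\rho)$. We set
$$A=\frac{(\Gamma^2-1)k^2}{\eta n}.$$

**Unbiased exponentials.** Split the reads by fair coins into a main histogram $Y$ and a pilot histogram $Y'$, and put $\theta=\eta/2$. Given $N$, these are independent Poisson vectors with mean $\mu=\theta NW$. Define
$$F_i(s)=\prod_y\Big(1-\frac{sU_{yi}}\theta\Big)^{Y_y},\qquad \Sigma_{ij}=\frac1{\theta^2}\sum_y\mu_yU_{yi}U_{yj},\qquad v_i=\Sigma_{ii}.$$
The Poisson generating function gives
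$$\mathbb E[F_i(s)\mid N]=e^{-sN_i},\qquad \mathbb E[F_i(s)F_j(s')\mid N]=e^{-sN_i-s'N_j+ss'\Sigma_{ij}}.\tag{1}$$
Since $|\Sigma_{ij}|\le\sqrt{v_iv_j}$, for $s,s'\ge0$ we obtain
$$|\mathrm{Cov}(F_i(s),F_j(s')\mid N)|\le ss'|\Sigma_{ij}|\,e^{(s^2v_i+s'^2v_j)/2}.\tag{2}$$
The pilot statistic $\hat v_i=\theta^{-2}\sum_yY'_yU_{yi}^2$ has conditional mean $v_i$.

Put $B_{ji}=\sum_yW_{jy}U_{yi}^2\le\Gamma^2$, so that $v_i=\theta^{-1}\sum_jN_jB_{ji}$. Jensen's inequality gives $B_{ii}\ge1$. Hence the excess variance $b_i=v_i-N_i/\theta$ is nonnegative. Since $\sum_y\mu_y=\theta n$,
$$\sum_{i,j}|\Sigma_{ij}|\le\frac{\Gamma^2n}\theta,\qquad\text{and therefore}\qquad \sum_ib_i+\sum_{i\ne j}|\Sigma_{ij}|\le2A\delta^2.\tag{3}$$

Let $T_L$ be the Chebyshev polynomial of degree $L\ge1$. For $h>0$, we approximate the indicator of zero by
$$f_h(x)=e^{-Lhx}\,\frac{T_L(e^{-h(x-\delta/4)})}{T_L(e^{h\delta/4})}=\sum_{l=L}^{2L}c_l(h)e^{-lhx}.$$

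**Lemma 2.1.** *Put $\tau(h)=L\sqrt{h\delta/2}$. Then $f_h(0)=1$, $\sum_l|c_l(h)|\le3^L$, and $|f_h(x)|\le2e^{-\tau(h)}$ for $x\ge\delta/2$. Moreover, for $x\ge\delta$ and complex $\zeta$ with $|\zeta-1|\le1/4$,*
$$|f_h(x\zeta)|\le2e^{-\tau(h)+L|\zeta-1|^2}.\tag{4}$$

## 3 Estimator analysis and lower bounds

By (1), a symbol with variance $v_i$ allows a scale $h$ of about $(Lv_i)^{-1/2}$. Its bias is then at most $C\tau(h)^{-4}\le Cv_i/(L^3\delta^2)$. By (3), the excess variances should therefore cost $CA/L^3$ in total.

The difficulty is that $h$ must be chosen from the pilot. Splitting the reads does not split the underlying samples, so this choice depends on $N_i$ and could destroy the cancellation in $f_h$. We make the choice smoothly. In Fourier space the dependence then becomes a small complex dilation, which (4) controls.

**Theorem 3.1.** *Let $W$ be $\Gamma$-invertible, let $\eta>0$, and put $r=\min\{1,\eta/\Gamma,\sqrt\eta/\Gamma\}$. For all $n\ge1$ and $k\ge2$,*
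$$\mathcal E_W(n,k)\le Ce^{-c(\sqrt{r\delta\log k}+r\delta)}+\frac Ck\bigg(\frac A{\log^3(e+A)}+\sqrt A\bigg).$$

**Optimality of the bound.** Define
$$n_1=\Big(1+\frac\Gamma\eta\Big)\frac{k\log^2(1/\epsilon)}{\log k},\qquad n_2=\frac{(\Gamma^2-1)k}{\eta\,\epsilon\log^3(e\epsilon k)}.$$

**Theorem 3.2.** *There are absolute constants $c,C,\epsilon_0>0$ such that the following hold for all $\eta>0$, $\Gamma\ge1$ and $1/k\le\epsilon\le\epsilon_0$.*

*(a) If $n\le c(n_1+n_2)$, then some $\Gamma$-invertible channel $W$, which may depend on the parameters, has $\mathcal E_W(n,k)>\epsilon$.*

*(b) If $n\ge C(n_1+n_2)$ and $\min(\eta,\Gamma)\le3$, then every $\Gamma$-invertible channel $W$ has $\mathcal E_W(n,k)\le\epsilon$.*

*Remark 3.1.* The condition in (b) covers every $\Gamma$ at the repeat rates $0.5$, $1$ and $1.5$ used in [1]. It also covers every $\eta$ when the error probability is at most $1/3$. If $\eta$ and $\Gamma$ are both large, Theorem 3.1 has the factor $1/r$ in place of $1+\Gamma/\eta$, and we do not close this gap.

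## 4 Site-wise errors

In sequencing, a symbol is a pair (site, letter), and an error changes the letter. Let $V$ be a finite row-stochastic matrix with rows $V_1,\dots,V_q$. Let $W$ consist of infinitely many diagonal blocks equal to $V$, and write $\mathcal E_V$ for its minimax error. An output is *private* to a letter if that letter, and no other, can produce it.

**Theorem 4.1.** *Fix $V$ and $\eta>0$. Let $k$ be sufficiently large and $n\ge k$. Exactly one of the following cases applies, with constants depending on $V$ and $\eta$.*

*(a) Every letter has a private output. Then*
$$\mathcal E_V(n,k)=\exp\big(-\Theta(\sqrt{\delta\log k}+\delta)\big).$$

*(b) The rows are linearly independent, but some letter has no private output. Then, for $n\le ck^2$,*
$$\mathcal E_V(n,k)\asymp\frac k{n\log^3(k^2/n)}.$$

*(c) The rows are linearly dependent. Then*
$$\mathcal E_V(n,k)\ge c\min\Big\{1,\frac n{k\log k}\Big\}.$$

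Thus treating errors as deletions gives the right type of rate only in case (a). The bound in (c) grows with $n$. The next example shows that this can be the true behaviour of the risk.

**A channel for which more samples hurt.** Let
$$V^\star=\begin{pmatrix}1/2&0&1/2\\0&1/2&1/2\\1/5&3/10&1/2\end{pmatrix},\qquad V^\star_3=\tfrac25V^\star_1+\tfrac35V^\star_2 .$$
Every letter is misread with probability exactly $1/2$, the threshold at which invertibility is no longer guaranteed.

**Theorem 4.2.** *Fix $\eta>0$ and let $k$ be sufficiently large. With constants depending on $\eta$, one estimator, which does not depend on $n$, gives*
$$\mathcal E_{V^\star}(n,k)\le C\Big(e^{-3n/(4k)}+\frac n{k\log k}\Big)\qquad\text{for all }n\ge k.$$
*Consequently,*
$$\mathcal E_{V^\star}(n,k)\asymp\min\Big\{1,\frac n{k\log k}\Big\}\qquad\text{for all }n\ge2k\log\log k.$$
*If instead every sample is read exactly once through this channel, the minimax error is at least a positive constant for every $n$.*

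*Remark 4.1.* The analysis in [1] starts from the Poissonization lemma of [3], which bounds the risk at size $n$ by the Poissonized risk at a smaller mean size. That lemma fails for $V^\star$. The risk at size $\lceil k\log k\rceil$ is bounded away from zero. Yet the estimator of Theorem 4.2, clipped to $[0,k]$, has vanishing risk at a Poisson size with mean $k\sqrt{\log k}$. This does not contradict the use of the lemma for $W=I$, but it is why all our bounds are proved directly for fixed $n$.

*Remark 4.2.* Consistency for $V^\star$ requires $n\gg k/\log k$ by [3]. We do not determine the smallest order of $n$ at which it holds.

## References

[1] E. Chien, O. Milenkovic and A. Nedich. Support estimation with sampling artifacts and errors. arXiv:2006.07999, 2020.

[2] G. Valiant and P. Valiant. Estimating the unseen: improved estimators for entropy and other properties. *J. ACM* 64, 2017.

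[3] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47:857–883, 2019. Numbering follows arXiv:1504.01227.

[4] R. Ferreira Pinto Jr. and N. Harms. Testing support size more efficiently than learning histograms. *TheoretiCS*, 2026.

[5] Q. Wang. Optimal support size testing. arXiv:2610.18723, 2026.

[6] E. Eriksson. The unseen species problem revisited. arXiv:2602.08769, 2026.

[7] F. Farnoud, O. Milenkovic and N. P. Santhanam. Small-sample distribution estimation over sticky channels. *Proc. IEEE ISIT*, 2009.

[8] Y. Gerzon, I. Shomorony and N. Weinberger. On the capacity of noisy frequency-based channels. arXiv:2601.10329, 2026.

[9] A. Carpentier, S. Delattre, E. Roquain and N. Verzelen. Estimating minimum effect with outlier selection. arXiv:1809.08330, 2018.

[10] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.

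[11] E. S. Allman, C. Matias and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 2009.

[12] G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.

# Supplement

## 5 Proof of Lemma 2.1

Clearly $f_h(0)=1$. The absolute values of the coefficients of $T_L$ sum to at most $(1+\sqrt2)^L$, and $T_L(y)\ge y^L$ for $y\ge1$. This gives $\sum_l|c_l(h)|\le3^L$.

Since $\cosh u\le e^{u^2/2}$, we have $T_L(e^{h\delta/4})\ge\frac12e^{\tau(h)}$. Together with $|T_L|\le1$ on $[0,1]$, this proves the bound for real $x$.

For $\operatorname{Re}z>0$, the function $\arccos e^{-z}$ is holomorphic, and it is real for real $z$. Its derivative has modulus at most $(e^{2\operatorname{Re}z}-1)^{-1/2}\le(2\operatorname{Re}z)^{-1/2}$. Integrating vertically gives
$$|T_L(e^{-z})|\le\exp\big(L|\operatorname{Im}z|/\sqrt{2\operatorname{Re}z}\big).$$
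For $z=h(x\zeta-\delta/4)$ we have $\operatorname{Re}z\ge hx/2$ and $|\operatorname{Im}z|\le hx|\zeta-1|$. Hence
$$|e^{-Lhx\zeta}T_L(e^{-z})|\le\exp\big(L\sqrt{hx}\,|\zeta-1|-\tfrac34Lhx\big)\le e^{L|\zeta-1|^2}.\qquad\blacksquare$$

## 6 Proof of Theorem 3.1

Write $\phi(A)=A/\log^3(e+A)$. We may assume that $A\le k^{5/4}$ and $r\delta\ge1/\log k$, since otherwise the claimed bound exceeds $1/2$ for large $C$. We will use
$$r\le1,\qquad r\Gamma\le2\theta,\qquad r^2\Gamma^2\le2\theta,\qquad Q:=\frac{r^2\Gamma^2n}\theta\le2k(r\delta)+2A(r\delta)^2.\tag{5}$$

For $s\ge0$, the sum $\sum_i|1-F_i(s)|$ is at most $(1+s\Gamma/\theta)^{\sum_yY_y}$, which has moments of all orders. This justifies exchanging sums over symbols with expectations.

Let $K$ be a large absolute constant, determined in Section 6.2.

### 6.1 The case $r\delta\le K\log k$

**The estimator.** Set
$$L=\lceil(\log k)/250\rceil,\qquad\kappa=10^{-3},\qquad h_m=2^{-m}\kappa r/L,\qquad\tau_m=\tau(h_m)\qquad(0\le m\le L).$$
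Define
$$\hat g_{m,i}=\sum_lc_l(h_m)F_i\big(-\log(1-lh_m)\big),\qquad g_m(x)=\sum_lc_l(h_m)(1-lh_m)^x.$$
Then $\mathbb E[\hat g_{m,i}\mid N]=g_m(N_i)$, $g_m(0)=1$ and $|g_m|\le3^L$ on $[0,\infty)$.

Let $\psi^\circ$ be the trapezoid equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\psi$ be its convolution with the centred Gaussian of variance $1/(24L)$. It takes values in $[0,1]$ and is $1$-Lipschitz. Gaussian tail bounds give
$$1-\psi(t)\le2e^{-3L}\quad(|t|\le1/2),\qquad\psi(t)\le e^{60L-24Lt}.\tag{6}$$
Also,
$$\psi(t)=\int\hat\psi(u)e^{\mathrm iut}\,du,\qquad|\hat\psi(u)|\le\frac{C\,e^{-u^2/(48L)}}{1+u^2}.\tag{7}$$
Put $\psi_{m,i}=\psi(Lh_m^2\hat v_i)$, $\psi_{-1,i}=0$ and $\omega_{m,i}=\psi_{m,i}-\psi_{m-1,i}$. The estimator, and its mean given the samples and the pilot reads, are
$$\hat S=\sum_i\sum_{m=0}^L\omega_{m,i}(1-\hat g_{m,i}),\qquad\Phi=\sum_i\sum_{m=0}^L\omega_{m,i}\big(1-g_m(N_i)\big).$$

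**Bias.** Symbols outside the support contribute nothing to $\Phi$. Therefore
$$S-\mathbb E\hat S=\sum_{i:p_i>0}\Big(\mathbb E[1-\psi_{L,i}]+\sum_m\mathbb E[\omega_{m,i}g_m(N_i)]\Big).\tag{8}$$
Fix $i$ in the support and put $\lambda_i=np_i\ge\delta$.

*Claim 1.* For every $m$, we have $|\mathbb E[\omega_{m,i}g_m(N_i)]|\le C(e^{-\tau_m}+e^{-L})$.

It suffices to prove this with $\omega_{m,i}$ replaced by $\psi(Lh^2\hat v_i)$, for any $h\le h_0$. We use (7). Frequencies $|u|>24L$ contribute at most $C3^Le^{-12L}$.

For $|u|\le24L$, put $\xi=uLh^2$. A sample equal to $j$ makes a nonnegative contribution to $\hat v_i$ with mean $B_{ji}/\theta$. Let $\chi_j$ be the characteristic function of this contribution at $\xi$. By (5),
$$|\chi_j-1|\le|\xi|\Gamma^2/\theta\le2\kappa^2|u|/L.$$
Put $\bar\chi=\sum_jp_j\chi_j$ and $\zeta=\chi_i/\bar\chi$. Then $|\bar\chi|\le1$ and $|\zeta-1|\le8\kappa^2|u|/L\le1/4$. Independence of the samples gives
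$$\mathbb E[e^{\mathrm i\xi\hat v_i}g_m(N_i)]=\bar\chi^{\,n}\sum_lc_l(h_m)(1-lh_mp_i\zeta)^n.$$
Each $w=lh_mp_i\zeta$ satisfies $|w|\le1/4$ and $\operatorname{Re}w\ge3|w|/5$. Both $|1-w|$ and $|e^{-w}|$ are then at most $e^{-|w|/3}$, so
$$|(1-w)^n-e^{-nw}|\le n|w|^2e^{-(n-1)|w|/3}\le C/n.$$
Using (4) and $n\ge k/\log k$, we obtain
$$|\mathbb E[e^{\mathrm i\xi\hat v_i}g_m(N_i)]|\le|f_{h_m}(\lambda_i\zeta)|+C3^L/n\le2e^{-\tau_m+u^2/(48L)}+Ce^{-L}.$$
Integration against $|\hat\psi|$ proves the claim.

*Claim 2.* If $m\ge1$ and $Lh_m^2\,\mathbb Eb_i\le\kappa$, then $\mathbb E|\omega_{m,i}g_m(N_i)|\le3e^{-L}$.

If $h_m\lambda_i\ge3$, then $\mathbb E|g_m(N_i)|\le3^Le^{-Lh_m\lambda_i}\le e^{-L}$, which suffices.

Otherwise, let $t=Lh_{m-1}^2\hat v_i$. Its mean is $4Lh_m^2(\lambda_i/\theta+\mathbb Eb_i)\le28\kappa$. Take $\xi=8L^2h_{m-1}^2$. By (5), we may apply the bound $e^x-1\le2x$ on $[0,1]$ twice to get
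$$\mathbb Ee^{8Lt}=\Big(\sum_jp_j\exp\Big(\theta\sum_yW_{jy}\big(e^{\xi U_{yi}^2/\theta^2}-1\big)\Big)\Big)^n\le e^{32L\,\mathbb Et}\le e^L.$$
Thus $\mathbb P(t>1/2)\le e^{-3L}$. When $t\le1/2$, (6) gives $|\omega_{m,i}|\le2e^{-3L}$. Since $|g_m|\le3^L$, the claim follows.

By (3), the number of symbols that violate the hypothesis of Claim 2 at a level $m\ge1$ is at most
$$2A\delta^2Lh_m^2/\kappa=8A\tau_m^4/(\kappa L^3).$$
The $\tau_m$ form a geometric sequence with ratio $2^{-1/2}$, so $\sum_m\tau_m^4e^{-\tau_m}\le C$.

By (3), (6) and the Lipschitz property, the first terms in (8) sum to at most $2ke^{-3L}+4^{-L}Q$. In the present case $Q\le C(k+A)L^2$. Altogether,
$$|S-\mathbb E\hat S|\le C\big(ke^{-\tau_0}+kLe^{-L}+A/L^3\big).\tag{9}$$

**Variance of $\Phi$.** Delete one sample together with its $R\sim\mathrm{Poisson}(\theta)$ pilot reads. One count $N_i$ changes by one, which changes $g_m(N_i)$ by at most $2Lh_m3^L$. The vector $(\hat v_i)$ changes by at most $\Gamma^2R/\theta^2$ in $\ell_1$. Hence $\Phi$ changes by at most
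$$C3^L(r+r^2\Gamma^2R/\theta^2).$$
The Efron–Stein inequality and (5) give $\operatorname{Var}\Phi\le C9^L(r^2n+Q)$.

**Variance around $\Phi$.** The arguments of $F_i$ at level $m$ are at most $4Lh_m$. By (2), the conditional variance of $\hat S$ is at most $\sum_{i,j}a_ia_j|\Sigma_{ij}|$, where
$$a_i=3^L\sum_m4Lh_m|\omega_{m,i}|\,e^{8L^2h_m^2v_i}.$$
By (6), $|\omega_{m,i}|\le\exp(60L-24L^2h_m^2\hat v_i)$. If $0\le\xi\le\theta^2/\Gamma^2$, the bound $1-e^{-x}\ge x/2$ on $[0,1]$ gives $\mathbb E[e^{-\xi\hat v_i}\mid N]\le e^{-\xi v_i/2}$. Taking $\xi=48L^2h_m^2$ yields
$$\mathbb E[\omega_{m,i}^2\mid N]\le e^{120L-24L^2h_m^2v_i}.$$
Minkowski's inequality now gives $\mathbb E[a_i^2\mid N]\le r^2e^{123L}$. By (3), $\mathbb E(\hat S-\Phi)^2\le e^{123L}Q$.

Since $e^{123L}\le C\sqrt k$ and $A\le k^{5/4}$, the total variance is at most $Ck^{7/4}\log^2k$. In (9), we have $\tau_0\ge c\sqrt{r\delta\log k}$ and $A/L^3\le C\phi(A)$. Hence
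$$\mathcal E_W\le Ce^{-c\sqrt{r\delta\log k}}+Ck^{-c}+C\phi(A)/k.$$
Because $r\delta\le K\log k$, this implies the stated bound.

### 6.2 The case $r\delta>K\log k$

We need a tail bound that can be summed over infinitely many symbols. Let $X=\sum_ya_y(Y_y-\mu_y)$ with $|a_y|\le\beta$ and variance at most $\sigma^2$. For $t\ge\beta$,
$$\mathbb P(|X|\ge t)\le12\min\Big\{1,\frac{\sigma^2}{\beta^2}\Big\}\exp\Big(-\frac{t^2}{2\sigma^2+\beta t}\Big).\tag{10}$$
For $\sigma\ge\beta$ this follows from Bernstein's inequality. For $\sigma<\beta$, we have $\mathbb Ee^{\pm X/\beta}\le e^{\sigma^2/\beta^2}$, so $\mathbb E[\cosh(X/\beta)-1]\le2\sigma^2/\beta^2$. Then (10) follows from Markov's inequality and the bound $\cosh x-1\ge e^x/6$ for $x\ge1$.

**The estimator.** Now let $L=\lceil\log(e+A)/250\rceil\le C\log k$, and put
$$u_i=v_i+\delta/r,\qquad\hat u_i=\hat v_i+\delta/r,\qquad\hat N_i=\theta^{-1}\sum_yY_yU_{yi}.$$
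Given $N$, the statistic $\hat N_i$ has mean $N_i$ and variance $v_i$.

If $\hat u_i\le\delta^2/L$, symbol $i$ is *thresholded* and contributes $\mathbf 1\{\hat N_i>\delta/4\}$. Otherwise it contributes $1-\hat f_i$, where
$$\hat f_i=\sum_lc_l(h_i)F_i(lh_i),\qquad h_i=(L\hat u_i)^{-1/2}<1/\delta.$$
The estimate is the sum of the contributions, clipped to $[0,k]$.

**A good event.** Let $\mathcal G$ be the event that $N_i\ge\delta/2$ throughout the support and that $|\hat u_i-u_i|\le u_i/2$ for all $i$. For the first condition use Chernoff's bound. For the second, apply (10) to the pilot with $\beta=4/r^2$ and $\sigma^2=\beta v_i$. For large $K$, (5) gives
$$\mathbb P(\mathcal G^c)\le ke^{-\delta/8}+CQe^{-r\delta/40}\le Ce^{-cr\delta}.$$

Condition on $(N,Y')\in\mathcal G$. Call $i$ *loud* if $b_i>(N_i+\delta)/r$, and *quiet* otherwise. Loud symbols have $u_i\le3b_i$, and quiet symbols have $u_i\le3(N_i+\delta)/r$.

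A thresholding error requires $|\hat N_i-N_i|\ge(N_i+\delta)/6$, and (10) applies to $\hat N_i$ with $\beta=2/r$. For a symbol that is not thresholded, every argument $s=lh_i$ satisfies $s^2v_i\le8L$ and $s\le2L/\delta$. There are four groups.

1. *Quiet, thresholded.* By (10), the probability of any error in this group is at most $\sum_iCr^2v_ie^{-cr\delta}\le CQe^{-cr\delta}$.

2. *Quiet, not thresholded.* Here $\delta^2/L<\hat u_i\le6(N_i+\delta)/r$. For large $K$ this forces $N_i\ge\delta$, so there are at most $k$ such symbols. It also gives $N_i\ge r\hat u_i/12$, whence $Lh_iN_i\ge r\delta/12$. By (1), the errors $\hat f_i$ have total $L^2$ norm at most $k3^Le^{4L-r\delta/12}$.

3. *Loud, thresholded.* Here $b_i\le2\delta^2/L$. By (10) with $t=\delta/6$, the error of symbol $i$ has $L^2$ norm at most
$$Ce^{-c\delta^2/b_i}\le C(b_i/\delta^2)^4\le Cb_i/(\delta^2L^3).$$
By (3), these norms sum to at most $CA/L^3$.

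4. *Loud, not thresholded.* The bias is zero if $N_i=0$. Otherwise Lemma 2.1 bounds it by $C\tau(h_i)^{-4}\le Cb_i/(\delta^2L^3)$, and these bounds sum to at most $CA/L^3$. Since $v_i\le3b_i$, (2) and (3) bound the variance of the whole group by $C9^Le^{8L}L^2A\le CA(e+A)^{1/4}$.

On $\mathcal G^c$, or when group 1 contains an error, clipping bounds the loss by $k$. For large $K$ we conclude that
$$k\,\mathcal E_W\le C\big(ke^{-cr\delta}+\phi(A)+\sqrt A\,(e+A)^{1/8}\big).$$
The last term is at most $C(\sqrt A+\phi(A))$, and $r\delta\ge\sqrt{r\delta\log k}$. This completes the proof. $\blacksquare$

## 7 Proof of Theorem 3.2

We use two results of Wu and Yang.

**(WY1)** [3, Theorem 1]. For $m,k\ge2$, the minimax normalized squared risk over $D_k$ on an infinite alphabet, from $m$ clean samples, is at least
$$\exp\big(-C\max\{1,\sqrt{m\log k/k},\,m/k\}\big).$$
Their estimators are integer-valued. Rounding costs a factor of at most $4$, which is absorbed in $C$.

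**(WY2)** [3, Section 5.1 and Appendix A]. For $L\ge2$, there are two probability laws on $\{0\}\cup[1,L^2]$ with mean $1$ and the same first $L$ moments, whose masses at zero differ by at least $(\frac{L-1}{L+1})^L\ge\frac19$.

We also use the usual reduction to testing. Suppose two priors give probability at least $0.9$ to $\{P\in D_k:S\le s\}$ and to $\{P\in D_k:S\ge s+g\}$, respectively. If the induced laws of $N'$ are within total variation distance $1/2$, then
$$k^2\mathcal E_W^2\ge g^2/30.\tag{11}$$
Indeed, the test that compares $\hat S$ with $s+g/2$ has error probabilities summing to at least $0.3$ on these sets.

### 7.1 Hiding symbols in the errors

Let $P^0$ be a distribution. Let $j_1,\dots,j_d$ be distinct symbols outside its support, and let $i_1,\dots,i_d$ be symbols in its support, not necessarily distinct. Assume that the rows of $W$ indexed by these symbols have finite support.

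For $z\in(\{0\}\cup[1,L^2])^d$, form $P^z$ by moving mass $z_t/k$ from $i_t$ to $j_t$ for every $t$. Let $N^t$ be the latent histogram after relabelling $j_t$ as $i_t$. With $0/0=0$, set
$$I_t=\eta\sum_y\frac{(W_{j_ty}-W_{i_ty})^2}{(N^tW)_y}.$$

**Lemma 7.1.** *Let $L$ exceed a suitable absolute constant, and suppose that $L^5\le d\le e^L$ and $\delta L\ge1$. Suppose that whenever $\sum_tz_t\le3d$, the vector $P^z$ lies in $D_k$, gives positive mass to every $i_t$, and satisfies*
$$\mathbb P_{P^z}\Big(I_t>\frac1{600\,\delta^2L^3}\Big)\le e^{-2L}\qquad\text{for all }t.$$
*Then $k\,\mathcal E_W(n,k)\ge cd$.*

*Proof.* Draw the $z_t$ independently from one of the two laws in (WY2). Use $P^0$ in place of $P^z$ if $\sum_tz_t>3d$. By Chebyshev's inequality, the resulting priors satisfy the support condition of (11) with $g=d/18$.

To bound the total variation distance, change the law of one coordinate $z_t$ at a time. By Hoeffding's inequality, the other coordinates sum to at most $2d$ except with probability $e^{-2d/L^4}\le e^{-2L}$. Fix such values. Then $\sum_sz_s\le3d$ for every $z_t$.

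Reveal $N^t$, whose law does not depend on $z_t$. Discard the event that $I_t$ exceeds the stated bound, at a further cost of $e^{-2L}$. Given $N^t$, the count $J=N_{j_t}$ is binomial with success probability proportional to $z_t$. Its first $L$ conditional moments therefore agree under the two laws of $z_t$.

The likelihood ratio of $N'$ given $J$, relative to $J=0$, is
$$\ell_J=\prod_y\Big(1+J\,\frac{W_{j_ty}-W_{i_ty}}{(N^tW)_y}\Big)^{N'_y}=\sum_{l\ge0}J^lH_l(N').$$
Under $J=0$, the Poisson generating function gives $\mathbb E_0[\ell_a\ell_b]=e^{abI_t}$ for all real $a,b$. Thus the $H_l$ are orthogonal, with $\mathbb E_0H_l^2=I_t^l/l!$. Writing $x=I_tJ^2$, we claim that
$$\mathbb E_0\Big|\ell_J-\sum_{l\le L}J^lH_l\Big|\le2(ex/L)^{L/2}.$$
For $x\le L$, this follows from $\sum_{l>L}x^l/l!\le(ex/L)^L$. For $x>L$, it follows from $\mathbb E_0|\ell_J|=1$ and $\sum_{l\le L}x^l/l!\le(ex/L)^L$.

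The terms of degree at most $L$ cancel between the two laws. Given $z$ alone, $J\sim\mathrm{Bin}(n,z_t/k)$. Expand $\mathbb EJ^L$ in factorial moments, and bound the Stirling number of the $l$th term by $\binom LlL^{L-l}$. This gives
$$\mathbb EJ^L\le(\delta L^2+L)^L\le(2\delta L^2)^L.$$
The expected remainder is therefore at most $2(4e/600)^{L/2}\le2e^{-2L}$.

Each change of coordinate costs at most $4e^{-2L}$ in total variation, so all $d$ changes cost at most $4e^{-L}$. Now apply (11). $\blacksquare$

### 7.2 Proof of part (a)

**The term $n_1$.** Let $W$ keep each read with probability $1/\Gamma$ and otherwise output an erasure mark. This channel is $\Gamma$-invertible.

The number of samples with an unerased read has mean at most $n\min(1,\eta/\Gamma)$, and its law does not depend on $P$. With probability at least $1/2$, it is at most $m=\lceil2n\min(1,\eta/\Gamma)\rceil+1$. Conditionally on this event, the data can be simulated from $m$ clean samples. Hence $\mathcal E_W^2$ is at least half the bound in (WY1).

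If $n\le c_1n_1$ with $c_1\le1/4$, the maximum in (WY1) is at most $2\sqrt{c_1}\log(1/\epsilon)+2$. Here we used $\log(1/\epsilon)\le\log k$. For small $c_1$ and $\epsilon_0$, it follows that $\mathcal E_W>\epsilon$.

**The term $n_2$.** Take the constant $c$ of the theorem to be at most $c_1/2$. It remains to treat $c_1n_1<n\le2cn_2$, in which case $\Gamma>1$.

Put $\Delta=\epsilon k$, $d=\lceil C_1\Delta\rceil$ and $L=\lceil\log d\rceil$. Choose $C_1$ so large that $L$ and $d$ meet the size conditions of Lemma 7.1 and its conclusion gives $k\mathcal E_W>\Delta$. Since $\log k\le2L\log(1/\epsilon)$ and $n>c_1n_1$, we have $\delta L\ge\frac{c_1}2\log(1/\epsilon)$. For small $\epsilon_0$, we therefore have both $\delta L\ge1$ and $3d\le k-1$.

On $d+1$ symbols, let $\Pi$ be the matrix whose rows are all uniform, and take the symmetric channel
$$W=\alpha I+(1-\alpha)\Pi,\qquad\alpha=\frac2{\Gamma+1}.$$
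Its inverse $\alpha^{-1}(I-(1-\alpha)\Pi)$ has norm at most $\Gamma$.

Let $P^0$ be a point mass, let every $i_t$ be its atom, and let the $j_t$ be the other symbols. Always $(N^tW)_y\ge(1-\alpha)n/(d+1)$, so
$$I_t\le\frac{2\eta\alpha^2(d+1)}{(1-\alpha)n}=\frac{8(d+1)}{A\delta^2}.$$
The condition $n\le2cn_2$ says that $A\ge\Delta\log^3(e\Delta)/(2c)$. For small $c$, this gives $I_t\le1/(600\delta^2L^3)$, and Lemma 7.1 applies.

### 7.3 Proof of part (b)

If $\min(\eta,\Gamma)\le3$, then $1/r\le2(1+\Gamma/\eta)$. Suppose that $n\ge C_2(n_1+n_2)$. For large $C_2$, the exponential term in Theorem 3.1 is at most $\epsilon/2$.

Also $A\le\Delta\log^3(e\Delta)/C_2$, where $\Delta=\epsilon k\ge1$. We have $\phi(xa)\le C\sqrt x\,\phi(a)$ for $0\le x\le1$, and $\phi(\Delta\log^3(e\Delta))\le C\Delta$. Hence $\phi(A)+\sqrt A\le C\Delta/\sqrt{C_2}$. For large $C_2$, the second term is also at most $\epsilon/2$. $\blacksquare$

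## 8 Proof of Theorem 4.1

In this section constants may depend on $V$ and $\eta$. If every letter has a private output, then the rows are independent. The three cases are therefore exhaustive and mutually exclusive.

### 8.1 Cases (a) and (b)

In case (a), keep one private output for each letter, and thin the reads so that all letters have the same retention probability. This yields the identity channel with a smaller repeat rate. Theorem 3.1 with $\Gamma=1$ gives the upper bound, and (WY1) gives the lower bound.

In case (b), $W$ is $\Gamma$-invertible for some constant $\Gamma\ge2$, so $A\asymp k^2/n$. The exponential term in Theorem 3.1 is at most $C(\delta\log k)^{-3}$. The upper bound follows.

For the lower bound, let $b$ be a letter with no private output. Set
$$L=\lceil\log(k^2/n)\rceil,\qquad d=\lfloor c_2k^2/(nL^3)\rfloor,$$
with $c_2$ small. When $k^2/n$ exceeds a large constant, $L$ is large and $L^5\le d\le e^L$.

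Let $P^0$ be uniform on the letters other than $b$ at $d$ sites. At site $t$, let $j_t$ be the letter $b$ and let $i_t$ be another letter. Since $d\le c_2k/L^3$, every symbol in the support of $P^0$ keeps mass at least $1/(2qd)\ge1/k$ under every $P^z$.

Since $n/d\ge L^3/c_2$, Chernoff's bound shows that all letters other than $b$ at site $t$ have counts at least $n/(4qd)$, except with probability $e^{-2L}$. Every output of $b$ can also be produced by another letter. On this event we therefore have
$$I_t\le Cd/n\le Cc_2/(\delta^2L^3).$$
For small $c_2$, Lemma 7.1 gives the lower bound.

### 8.2 Case (c)

Delete any zero columns of $V$. By linear dependence, some letter $b$ satisfies
$$V_b=\sum_{j\ne b}\alpha_jV_j,\qquad\sum_{j\ne b}\alpha_j=1,$$
where the second identity follows by summing the entries. In particular, every output can be produced by a letter other than $b$.

**One site.** We first consider independent latent counts $N_j\sim\mathrm{Poisson}(\lambda_j)$, and reveal their total $M$ along with the reads $N'$. For $|w|=|z_y|=1$,
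$$\mathbb E\Big[w^M\prod_yz_y^{N'_y}\Bigm|\lambda\Big]=e^{\sum_j\lambda_j(\zeta_j-1)},\qquad\zeta_j=w\,e^{\eta\sum_yV_{jy}(z_y-1)},\qquad|\zeta_j|\le1.\tag{12}$$

Let $\Lambda\ge1$ and $\nu=1/(32\sum_j|\alpha_j|)\le1/32$. We define two priors on $\lambda$. In both,
$$\lambda_j=\max\{\Lambda-G_j,\Lambda/2\}\qquad(j\ne b),$$
where the $G_j$ are gamma variables of unit scale.

- *Letter $b$ present.* Here $\lambda_b=\nu\Lambda$, and the $G_j$ are independent with shape $\Lambda/8$.
- *Letter $b$ absent.* Here $\lambda_b=0$. Draw $J_0\sim\mathrm{Poisson}(\nu\Lambda)$ and put $J=J_0\mathbf 1\{J_0\le2\nu\Lambda\}$. Given $J$, the $G_j$ are independent with shapes $\Lambda/8-\alpha_jJ$.

All shapes lie in $[\Lambda/16,3\Lambda/16]$. Chernoff's bound gives
$$\mathbb P(\max_jG_j>\Lambda/2)\le qe^{-\Lambda/10},\qquad\mathbb P(J\ne J_0)\le e^{-\nu\Lambda/3}.\tag{13}$$

**Lemma 8.1.** *The two laws of $(M,N')$ are within total variation distance $Ce^{-c\Lambda}$.*

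*Proof.* Fix a small $\sigma>0$. Choose an open neighbourhood $\mathcal O$ of $(w,z)=(1,\dots,1)$ in the torus on which $|\zeta_j-1|\le\sigma$ and
$$\log\zeta_j=\log w+\eta\sum_yV_{jy}(z_y-1)$$
for all $j$, with principal logarithms. On $\mathcal O$, the linear relation gives $\prod_{j\ne b}\zeta_j^{\alpha_j}=\zeta_b$.

For the moment, replace $\lambda_j$ by $\Lambda-G_j$ on the right side of (12). A gamma variable $G$ of shape $a$ satisfies $\mathbb Ee^{-G(\zeta-1)}=\zeta^{-a}$ for $\operatorname{Re}\zeta>0$. The two prior averages on $\mathcal O$ are therefore
$$\Psi\cdot\mathbb E\zeta_b^{J_0}\qquad\text{and}\qquad\Psi\cdot\mathbb E\zeta_b^{J},\qquad\text{where }\Psi=\prod_{j\ne b}e^{\Lambda(\zeta_j-1)}\zeta_j^{-\Lambda/8}.$$
By (13), they differ by at most $2(1-\sigma)^{-q\Lambda}e^{-\nu\Lambda/3}$.

With or without the replacement, the integrand has modulus at most $\exp(\sigma\sum_jG_j)$. By Cauchy–Schwarz and (13), the replacement changes each average by at most
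$$2\sqrt q\,e^{-\Lambda/20}(1-2\sigma)^{-q\Lambda}.$$
For small $\sigma$, both bounds are at most $Ce^{-c\Lambda}$.

Now consider the rest of the torus. If $\zeta_j=1$ for all $j\ne b$, then taking moduli forces every $z_y=1$, and hence $w=1$. By compactness, $\sum_{j\ne b}(1-\operatorname{Re}\zeta_j)\ge c$ outside $\mathcal O$. Since $\lambda_j\ge\Lambda/2$ for $j\ne b$, both generating functions have modulus at most $e^{-c\Lambda}$ there.

The generating functions thus differ by at most $Ce^{-c\Lambda}$ on the whole torus. By Fourier inversion, so do the probabilities of each value of $(M,N')$.

All intensities are at most $\Lambda$. Chernoff's bound therefore gives $M+\sum_yN'_y\le C\Lambda$ except with probability $e^{-\Lambda}$. This region contains only polynomially many points in $\Lambda$, and summing over them proves the lemma. $\blacksquare$

**Exactly $n$ samples.** For a large constant $C_3\ge3/\nu$, take
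$$\Lambda=C_3\max\{\log k,\,n/k\},\qquad d=\Big\lfloor\frac n{4q\Lambda}\Big\rfloor\asymp\min\Big\{k,\frac n{\log k}\Big\}.$$
Use $d$ independent sites, all drawn from the first prior or all from the second. Given the intensities, their total latent count $T$ is Poisson with mean at most $n/4$.

Add one symbol at a further site. Give it an exponential intensity $\lambda_*$ of mean $n$ and a latent count $N_*\sim\mathrm{Poisson}(\lambda_*)$. Then condition on $T+N_*=n$.

Given all intensities and this event, the latent histogram is multinomial with $n$ trials, and $P$ is the normalized intensity vector. We have thus defined two priors for the fixed-$n$ problem. Their support sizes are $qd+1$ and $(q-1)d+1$.

Before conditioning, $N_*$ is geometric with mean $n$. The conditioning therefore reweights the law of the $d$ sites in proportion to
$$\Big(\frac n{n+1}\Big)^{n-T}\mathbf 1\{T\le n\}.$$
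This weight lies in $[0,1]$, has mean at least $1/(2e)$, and depends only on the revealed totals. The reads at the extra site can be simulated from $N_*=n-T$. By Lemma 8.1, the two laws of the data are within total variation distance $Cde^{-c\Lambda}$. For large $C_3$, this tends to zero as $k\to\infty$, uniformly in $n\ge k$.

It remains to check membership in $D_k$. After conditioning, we still have $T\le n/2$ with probability $1-o(1)$. Given $N_*$, the variable $(1+1/n)\lambda_*$ is gamma with shape $N_*+1$. Hence $n/4\le\lambda_*\le2n$ with probability $1-o(1)$.

On this event the total intensity is at most $3n$, and every nonzero intensity is at least $\min\{\nu\Lambda,n/4\}\ge3n/k$. Thus $P\in D_k$. Applying (11) with $g=d$ completes the proof. $\blacksquare$

## 9 Proof of Theorem 4.2

Constants here may depend on $\eta$. At a site with latent counts $N_1,N_2,N_3$, the first two read counts have conditional means
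$$x_1=\eta\Big(\frac{N_1}2+\frac{N_3}5\Big),\qquad x_2=\eta\Big(\frac{N_2}2+\frac{3N_3}{10}\Big).$$
Because the latent counts are integers,
$$e^{10\pi\mathrm ix_1/\eta}=(-1)^{N_1},\qquad e^{20\pi\mathrm ix_2/(3\eta)}=(e^{4\pi\mathrm i/3})^{N_2},\qquad e^{4\pi\mathrm ix_1/\eta}=(e^{4\pi\mathrm i/5})^{N_3}.$$
Write these identities as
$$e^{\mathrm i\xi_ax_{y(a)}}=\varpi_a^{N_a}\qquad(a=1,2,3),\tag{14}$$
and note that $|1-\varpi_a|^2\ge3$. Each identity isolates one letter. We estimate its left side with a cutoff that keeps the mean bounded at heavily sampled sites.

**Lemma 9.1.** *Fix $\xi\in\mathbb R$. There are $c,C>0$ depending on $\xi$ such that, for every integer $L\ge1$, some function $G:\{0,1,\dots\}\to\mathbb C$ satisfies $|G|\le C6^L$ and*
$$\big|\mathbb EG(Z)-e^{\mathrm i\xi x}\,\mathbb P(Z\le cL)\big|\le Ce^{-cL}\qquad\text{for all }x\ge0,\ Z\sim\mathrm{Poisson}(x).$$

*Proof.* Let $\mathcal L_l(x)=\sum_j\binom lj(-x)^j/j!$ be the Laguerre polynomials. Then
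$$e^{-x}\mathcal L_l(2x)=\mathbb E\Big[\binom lZ(-2)^Z\Big],$$
and the variable in brackets has modulus at most $3^l$. We use two classical facts [12, (5.1.9) and (7.21.3)]. For $x\ge0$ and $\operatorname{Re}s>0$,
$$e^{-sx}=(1-w)\sum_{l\ge0}w^le^{-x}\mathcal L_l(2x)\quad\text{with }w=\frac{s-1}{s+1},\qquad\text{and}\qquad|e^{-x}\mathcal L_l(2x)|\le1.$$

For $|z|=1/2$, take $s=1-z-\mathrm i\xi$. By compactness, $|w|\le e^{-2c}$ on this circle for some $c\in(0,1]$. With $L'=\lfloor cL\rfloor$, Cauchy's formula gives
$$e^{\mathrm i\xi x}\,\mathbb P(Z\le L')=\frac1{2\pi\mathrm i}\oint_{|z|=1/2}\frac{e^{-sx}\,dz}{(1-z)z^{L'+1}}.$$
Define $G(j)$ by replacing $e^{-sx}$ in this integral with
$$(1-w)\sum_{l\le L}w^l\binom lj(-2)^j.$$
The integrating measure has total variation at most $2^{L'+1}$. Hence $|G|\le C6^L$, and the truncation error is at most $C2^{L'}e^{-2cL}\le Ce^{-cL}$. $\blacksquare$

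**The upper bound.** Let $L=\lceil(\log k)/8\rceil$, and let $G_a$ be given by Lemma 9.1 for $\xi_a$. Define
$$\hat S=\operatorname{Re}\sum_{\text{sites }t}\ \sum_{a=1}^3\big(G_a(0)-G_a(N'_{t,y(a)})\big),\qquad S^\circ=\operatorname{Re}\sum_{t,a}\big(1-\varpi_a^{N_{t,a}}\big).$$
The estimator $\hat S$ does not depend on $n$. Only sites of positive probability contribute to either sum, and there are at most $k$ of them.

Given $N$, the sites are independent. Therefore
$$\operatorname{Var}(\hat S\mid N)\le Ck\,36^L\le Ck^{3/2}.$$
Markov's inequality gives $\mathbb P(Z>cL)\le x/(cL)$, and the conditional means of all read counts sum to $\eta n$. By (14) and Lemma 9.1, also used at $x=0$,
$$|\mathbb E[\hat S\mid N]-S^\circ|\le Cke^{-cL}+Cn/L.$$

Changing one sample changes $S^\circ$ by at most $4$. The Efron–Stein inequality gives $\operatorname{Var}S^\circ\le8n$.

For a symbol $(t,a)$ of probability $p\in[1/k,1/2]$,
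$$|\mathbb E\varpi_a^{N_{t,a}}|=\big(1-p(1-p)|1-\varpi_a|^2\big)^{n/2}\le e^{-3n/(4k)}.$$
At most one symbol has probability above $1/2$. Hence $|\mathbb ES^\circ-S|\le ke^{-3n/(4k)}+1$.

The root-mean-square error of $\hat S$ is thus at most
$$C\big(ke^{-3n/(4k)}+n/\log k+\sqrt n+k^{1-c}\big).$$
For $n\ge k$, the last two terms are at most $Cn/\log k$. This proves the upper bound.

For $n\ge2k\log\log k$, we have $e^{-3n/(4k)}\le(\log k)^{-3/2}\le n/(k\log k)$. Together with $\mathcal E_{V^\star}\le1/2$ and Theorem 4.1(c), this gives the exact order.

**Without repeats.** Spread the mass equally over $d=\lfloor2k/5\rfloor$ sites. Give the letters proportions $(2/5,3/5,0)$ at every site in one distribution, and $(0,0,1)$ in the other. Both distributions lie in $D_k$, and they have the same image $PW$. If every sample is read exactly once, the data therefore have the same law under both. Their support sizes are $2d$ and $d$, so the minimax error is at least $d/(2k)$ for every $n$. $\blacksquare$
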